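# Posterior Ensembles over a Natarajan Class Are Correct or Diverse at Almost Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble disagreement reveals a classifier's errors if the ensemble is right wherever the classifier is right, and is correct or diverse elsewhere. Chen et al. (2021) assume these conditions. We determine when they hold. Let i.i.d. examples from countable input and label spaces be labeled by a class of Natarajan dimension $d$. For every prior, the probability that the posterior ensemble is neither correct nor diverse on a test point, *summed over the first $n$ sample sizes*, is $O((d+1)\log^4 n)$ at any fixed tolerance. The bound does not depend on the number of labels and holds even for classes that cannot be learned. We deduce a prior-free detector that attains the same cumulative error for every learning algorithm, using only its training set and its checkpoints. An unknown distribution shift with density ratio at most $B$ costs a factor $B$. Both bounds are optimal up to logarithmic factors, so finite Natarajan dimension characterizes both properties. Without checkpoints, a detector for all algorithms exists only if the class is learnable. The results are information-theoretic, and exceptional sample sizes are unavoidable.

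## 1 Introduction

A model $f$ has been trained on a labeled set $D$ and now faces unlabeled test inputs. We would like to know which of them it gets wrong. Chen et al. [1] flag the inputs on which an ensemble of check models disagrees with $f$. They prove that this works under three conditions:

- **(A)** The ensemble is correct where $f$ is correct.
- **(B)** It disagrees with $f$ on the points already flagged.
- **(C)** On the remaining errors of $f$, it is correct or diverse.

The attraction of (C) is that the ensemble need not know the answer. But it is unclear why an ensemble should avoid the middle ground, where it splits between the prediction of $f$ and something else. On such points disagreement says little.

This paper shows that, for posterior ensembles, the middle ground is controlled by the Natarajan dimension $d$. We describe the results here for i.i.d. realizable data on countable spaces. The theorems also allow a best-in-class error $\eta$, which adds a term of order $\eta n$, up to logarithms, to the cumulative bounds.

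**An all-or-nothing law (Section 5).** For every prior, the total time that the posterior prediction at a test point spends in the middle ground, during the first $n$ examples, is $O((d+1)\log^4 n)$ in expectation. This is not a consequence of learning. There are classes with $d=1$ on which every learner is almost always wrong for arbitrarily long. The law says that the ensemble is diverse until it knows the answer, and that the change is abrupt.

**Error detection without held-out labels (Section 6).** One detector, which depends on the class and the horizon $n$, works for every distribution and every learning algorithm. It sees the training set and the models trained on its prefixes. Its error, averaged over the first $n$ sample sizes, is $O((d+1)\log^4(n)/n)$.

**Matching limits (Section 7).** Both results are optimal up to logarithms. The ensemble of checkpoints is necessary unless the class is learnable. The average over sample sizes cannot be replaced by a guarantee at each size.

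The main difficulty is that the labels to be checked depend on the training data, and become plausible at different times for different test points. We handle this with a resampling argument that runs backward through the training history.

## 2 Related Work

**Error Detection and Accuracy Estimation.** Chuang et al. [2] estimate accuracy with a check model, and Chen et al. [1] add ensembles and self-training. Jiang et al. [3] show that calibration makes average disagreement equal average error. That identity does not locate the errors, since a calibrated ensemble may assign probability $1/2$ everywhere. Evaluation without a fresh test set is studied in [4, 5, 6], where the target is a single number. Our target is the error set. Testing checkpoints on later examples is the idea behind progressive validation [7].

**Multiclass Learning.** With finitely many labels, the Natarajan dimension characterizes learnability [8]. In general the larger DS dimension [9] does, and some classes of Natarajan dimension one are not learnable [10]. See [11] for optimal sample complexity. The closest results to ours concern *menus*. Given a short list of candidate labels for each input, chosen independently of the sample, the Natarajan dimension controls how many examples are needed to select the true label when it is listed [10, 12]. Our detector must also recognize when the true label is absent, and its candidates come from the same data.

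**Bayesian Learning.** Haussler, Kearns and Schapire [13] bound the cumulative error of posterior prediction by the VC dimension, for every prior. Theorem 1 is a counterpart for classes where the error need not decrease. All-or-nothing transitions are known for particular priors, for example in sparse regression [14]. Ours holds for every prior and concerns each test point separately. Averaging over the number of observations is familiar from pinning arguments [15].

## 3 Problem Statement

Let $\mathcal X$ and $\mathcal Y$ be countable, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A set of inputs is *N-shattered* if one can choose two labels at each input so that $\mathcal H$ realizes every combination. The Natarajan dimension $d$ is the largest size of such a set.

A *pseudo-cube* is a finite nonempty set of label vectors in which every vector has, for each coordinate, a neighbor that differs at exactly that coordinate. The DS dimension is the largest number of inputs on which the restriction of $\mathcal H$ contains a pseudo-cube.

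Let $\mathcal P_\eta$ be the set of distributions $P$ on $\mathcal X\times\mathcal Y$ with $\inf_{h\in\mathcal H}P(h(X)\ne Y)\le\eta$. We call the case $\eta=0$ realizable. The training set $D_t$ consists of the first $t$ examples of an i.i.d. sequence from $P$. The model $f_t$ may depend on all of $D_t$.

Let $U$ be an independent test sample, of which only the inputs are seen. Let $W\subseteq U$ be the points that $f_t$ misclassifies. *Error detection* asks for a set $R\subseteq U$ with $|W\triangle R|$ small. The fraction $1-|R|/|U|$ then estimates the accuracy of $f_t$ on $U$ to within $|W\triangle R|/|U|$.

## 4 Algorithmic Framework via Posterior Ensembles

**Intuition.** Suppose a label has intermediate posterior probability at a test point, and still does after $k-1$ more examples. Treat those examples as further test points. We can then switch the label at one of $k$ points while leaving the others unchanged. Many compatible switches would produce a large N-shattered set.

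The obstacle is that a switch also changes other data, and with it the candidate labels at other points. However, a switch made conditionally on $D_t$ preserves every candidate that appeared by time $t$. So we make the switches in order of decreasing time.

**The framework.** A *learning process* consists of:

- a random $P\in\mathcal P_\eta$, drawn from any prior;
- examples drawn i.i.d. from $P$;
- optional side information $S_0,S_1,\dots$, each taking countably many values.

Put $\mathcal F_t=\sigma(D_t,S_0,\dots,S_t)$. We require that, given $P$ and $\mathcal F_t$, the examples after time $t$ are i.i.d. from $P$. Thus side information may reveal anything about $P$, but may not look ahead in the sample. Test examples are drawn from $P$ independently of everything else.

For a test example $(X,Y)$, the *posterior ensemble* is
$$p_t(y\mid x)=\Pr(Y=y\mid\mathcal F_t,\ X=x).$$
If the input distribution is fixed and the target is drawn from a prior on $\mathcal H$, this is the fraction of posterior models that predict $y$ at $x$.

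> **Framework 1: Error detection with one posterior check model**
>
> **Input:** the ensemble $p_t$, an $\mathcal F_t$-measurable model $f_t$, and the test inputs.
>
> 1. For each test input $x$, draw a check label $h(x)\sim p_t(\cdot\mid x)$.
> 2. Let $R$ be the set of test points with $h(x)\ne f_t(x)$.
>
> **Output:** $R$ and the accuracy estimate $1-|R|/|U|$.

## 5 Theoretical Analysis

**Notations.** Logarithms have base two, and $\sum_{t<n}$ runs over $t=0,\dots,n-1$. For $n\ge1$ and $d<\infty$, put
$$L=\log(n+1),\qquad \Gamma=200\,L^2\big((d+1)L+\eta n\big).$$
Let $\mu_t=\max_y p_t(y\mid X)$. The *ambiguity* at time $t$ is $\alpha_t=\mathbb E[\mu_t(1-\mu_t)]$.

**Formalizing Conditions (A) and (B).** Define
$$\nu_t=\Pr\big(f_t(X)=Y,\ h(X)\neq Y\big),\qquad \gamma_t=\Pr\big(f_t(X)\ne Y,\ h(X)=f_t(X)\big).$$
These are joint probabilities, whereas [1] uses conditional ones. Framework 1 does not iterate, so $\gamma_t$ covers all misclassified points at once. Note that $\mathbb E|W\triangle R|/|U|=\nu_t+\gamma_t$.

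**Formalizing Condition (C).** As in [1], the diversity at $x$ is the probability that two members disagree, $\sigma_x^2=1-\sum_yp_t(y\mid x)^2$. For $\varepsilon\in(0,1)$, the probability of being neither correct nor diverse is
$$\beta_t(\varepsilon)=\Pr\big(p_t(Y\mid X)<1-\varepsilon,\ \ \sigma_X^2<1-\varepsilon\big).$$

**Provable Guarantees.**

**Theorem 1 (Correct or diverse).** *Let $\mathcal H$ have Natarajan dimension $d<\infty$. For every learning process with $P\in\mathcal P_\eta$ and all integers $n,J\ge1$,*
$$\sum_{t<n}\mathbb E\Big[\mathbb 1\{p_t(Y\mid X)\ge2^{-J}\}\,\big(1-p_t(Y\mid X)\big)\Big]\le J\,\Gamma. \tag{1}$$
*Moreover, for every choice of $\mathcal F_t$-measurable models $f_t$,*
$$\sum_{t<n}\alpha_t\le3L\Gamma,\qquad \nu_t=\gamma_t\le\alpha_t,\qquad \beta_t(\varepsilon)\le\frac{4\alpha_t}{\varepsilon}. \tag{2}$$

*Proof sketch.* Take $k$ test points, and list a label at a point when its probability first reaches a level $\theta$. Visit the listings from last to first. At each one, apply a reversible move that switches the label of that point to or from the listed label.

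If listed labels often remain uncertain given the other $k-1$ examples, then many points switch, and the final label vector has large entropy. Natarajan's counting lemma bounds this entropy (Lemma 1).

For $\eta=0$, it follows that the true label waits more than $k$ steps between consecutive levels $\theta$ and $2\theta\le1/2$ with probability $O((d+1)L^2/k)$ (Lemma 2). The same bound controls the approach from $1/2$ to $1$. Summing over $k$ and over the $J$ levels gives (1). The complete proof is in Appendix A. ∎

To see how wide the gap is, fix $d$ and $\varepsilon$, let $\eta=0$, and take $J=\lceil n^{0.99}\rceil$. At a uniformly random time $t<n$, with probability $1-o(1)$, the weight of the true label is either above $1-\varepsilon$ or below $2^{-n^{0.99}}$.

## 6 A Prior-free Instantiation of the Framework

Theorem 1 averages over a prior. We now remove the prior by treating checkpoints as side information.

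A *learner with $K$ guesses* is any map $A$ from finite samples to functions that assign each input a set of at most $K$ labels. Ordinary classifiers have $K=1$. A randomized learner is covered by fixing its seed. The *checkpoints* are $f_s=A(D_s)$.

A *checkpoint detector* is a randomized rule that receives $D_t$, $f_0,\dots,f_t$ and an input $x$. It outputs a member of $f_t(x)$ or the symbol $\perp$. On an example $(x,y)$, the right output is $y$ if $y\in f_t(x)$, and $\perp$ otherwise. Let $\mathrm{err}_t(P,A)$ be the probability of any other output, taken over $D_t$, a test example from $P$, and the detector's randomness.

**Theorem 2 (One detector for all learners).** *Let $\mathcal H$ have Natarajan dimension $d<\infty$, and fix $n$, $K$ and $\eta$. There is a checkpoint detector such that, for every $P\in\mathcal P_\eta$ and every learner $A$ with $K$ guesses,*
$$\sum_{t<n}\mathrm{err}_t(P,A)\le5\,\Gamma\log\big(K(n+1)\big).$$

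The proof is in Appendix B. The learner need not be stable or accurate, and its outputs need not lie in $\mathcal H$. Every label that the detector sees was also available to $f_t$.

**Corollary 1 (Unknown shift).** *In Theorem 2 let $K=1$, and let $R_t$ be the test points on which the detector outputs $\perp$. Let $U$ be drawn from any distribution $Q$ with $Q(x,y)\le B\,P(x,y)$ for all $(x,y)$. Then the error sets $W_t$ of the models $f_t$ satisfy*
$$\sum_{t<n}\mathbb E\,\frac{|W_t\triangle R_t|}{|U|}\le5BL\Gamma.$$
*The same bound holds for the absolute error of the accuracy estimate. The detector knows neither $Q$ nor $B$.*

*Proof.* The mean of a nonnegative loss under $Q$ is at most $B$ times its mean under $P$. ∎

For $\eta=0$, the expected detection error therefore exceeds $\varepsilon$ at only $O(B(d+1)L^4/\varepsilon)$ of the first $n$ sample sizes.

## 7 Examples and Lower Bounds

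The next theorem concerns $K=1$. It is proved in Appendix C.

**Theorem 3.**

**(a) The rates are optimal up to logarithms.** *Let $m=\min(d,2n)$. Some realizable learning process has $\sum_{t<n}\alpha_t\ge m/16$. Every checkpoint detector has $\sum_{t<n}\mathrm{err}_t\ge m/8$ for some $P\in\mathcal P_0$ and some learner. If $|\mathcal Y|\ge2$ and $\eta\le1/2$, both statements also hold over $\mathcal P_\eta$ with lower bound $\eta n/2$.*

**(b) The ensemble is necessary.** *Suppose the DS dimension is at least $2n$. Every detector that sees only $(D_t,f_t,x)$ has $\sum_{t<n}\mathrm{err}_t\ge n/8$ for some $P\in\mathcal P_0$ and some learner.*

**(c) Exceptional sample sizes exist.** *For every $n_0\ge1$ and $\varepsilon\in(0,1)$, there are a finite class with $d=1$ and a realizable learning process such that, at each time $t$, with probability at least $1-\varepsilon$:*

- *if $t<n_0$, then $\mu_t\le\varepsilon$;*
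- *if $t=n_0$, then $p_t(\cdot\mid X)$ is uniform on two labels;*
- *if $t>n_0$, then $p_t(Y\mid X)=1$.*

*For this class, every checkpoint detector has $\mathrm{err}_{n_0}\ge(1-\varepsilon)/2$ for some $P\in\mathcal P_0$ and some learner.*

**Corollary 2 (Characterization).** *In the realizable case, the following are equivalent.*

1. *$\mathcal H$ has finite Natarajan dimension.*
2. *$\frac1n\sum_{t<n}\alpha_t\to0$ uniformly over learning processes.*
3. *There are checkpoint detectors with $\frac1n\sum_{t<n}\mathrm{err}_t\to0$ uniformly over distributions and learners.*

*For detectors that see only $(D_t,f_t,x)$, statement 3 holds if and only if the DS dimension is finite.*

*Proof.* Combine Theorems 1, 2 and 3(a, b). If the DS dimension is finite, then $\mathcal H$ is learnable [10], so a detector can learn the target from $D_t$ and compare it with $f_t$. ∎

## 8 Discussions

The correct-or-diverse condition is thus a property of the hypothesis class. It holds for all posterior ensembles, on average over sample sizes, exactly when the Natarajan dimension is finite. By the example in [10], this is strictly weaker than learnability.

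The results have three main limitations. The detector of Theorem 2 comes from a minimax argument, and we claim no efficient implementation. Theorem 1 concerns exact posteriors, not networks trained from random initializations. The shift in Corollary 1 must have a bounded density ratio. We have also not tried to optimize the logarithmic factors.

---

# Supplementary Material

## A Complete Proofs for Section 5

We prove two lemmas and then the theorem. The only outside result needed is the following counting bound.

**Natarajan's lemma** [8, 16]. *If each $M_i$ has at most $m$ elements, then a subset of $M_1\times\dots\times M_k$ with Natarajan dimension at most $d$ has size at most*
$$\sum_{j\le d}\binom kj\binom m2^j\le(1+km^2)^d.$$

For a level $\theta=2^{-j}$ with $j\ge1$, put
$$b=\frac1{2\theta},\qquad \psi_\theta(p)=(1-p)\min(p,\theta).$$
The function $\psi_\theta$ is concave on $[0,1]$, being the minimum of $p(1-p)$ and $\theta(1-p)$. It also satisfies $\psi_\theta(p)\le p$.

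### A.1 Resampling Backward in Time

Let $(\Omega,\pi)$ be a countable probability space in which every point has positive mass. It carries examples $(X_1,Y_1),\dots,(X_k,Y_k)$ and $\sigma$-fields $\mathcal G_1\subseteq\dots\subseteq\mathcal G_N$. The inputs $X_i$ are $\mathcal G_1$-measurable.

Each *step* $s\in\{1,\dots,N\}$ has a fixed coordinate $i(s)\in\{1,\dots,k\}$ and a $\mathcal G_s$-measurable *proposal* $\ell_s$, which is a label or is absent. We assume that, at every $\omega\in\Omega$, the proposals for any one coordinate are distinct and number at most $b$. Define
$$q_s=\pi\big(Y_{i(s)}=\ell_s\ \big|\ \mathcal G_s,\ (Y_i)_{i\ne i(s)}\big),\qquad \Delta=\min_{h\in\mathcal H}\big|\{i:h(X_i)\ne Y_i\}\big|,$$
with $q_s=0$ when the proposal is absent.

**Lemma 1.** $\displaystyle\sum_{s=1}^N\mathbb E\,\psi_\theta(q_s)\le24\,(d+1+\mathbb E\Delta)\log(k+1)$.

*Proof.* **Step 1: a reversible move for each step.** Let $\omega$ be the current state, and let $C$ be its atom in $\sigma(\mathcal G_s,(Y_i)_{i\ne i(s)})$. Split $C$ into $C^+=C\cap\{Y_{i(s)}=\ell_s\}$ and $C^-=C\setminus C^+$. Write $q=q_s(\omega)=\pi(C^+\mid C)$.

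Draw a fair bit $c_s$ and an independent uniform $u_s\in[0,1]$. If $c_s=0$ or $q\in\{0,1\}$, stay at $\omega$. Otherwise:

- If $\omega\in C^-$ and $u_s\le\min(q,\theta)$, move to a draw from $\pi(\cdot\mid C^+)$. Call this an *acceptance*.
- If $\omega\in C^+$ and $u_s\le\psi_\theta(q)/q$, move to a draw from $\pi(\cdot\mid C^-)$. Call this a *release*.
- In all other cases, stay.

Given $c_s=1$, the probability flow between $\omega\in C^-$ and $\omega'\in C^+$ is
$$\frac{\pi(\omega)\,\pi(\omega')\min(q,\theta)}{q\,\pi(C)}$$
in each direction. So the move is reversible with respect to $\pi$ for either value of $c_s$.

Draw $\omega_N\sim\pi$. For $s=N,\dots,1$, obtain $\omega_{s-1}$ from $\omega_s$ by move $s$, using fresh randomness. Every $\omega_s$ has law $\pi$, so
$$\Pr(\text{step $s$ is an acceptance})=\tfrac12\,\mathbb E\,\psi_\theta(q_s). \tag{3}$$

Move $s$ preserves all $\mathcal G_s$-measurable variables. Since the $\sigma$-fields are nested,
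$$\ell_s(\omega_r)=\ell_s(\omega_N)\qquad\text{for all } r\ge s-1. \tag{4}$$
Thus the proposals used along the chain are exactly those of $\omega_N$. The inputs never change, and move $s$ changes no label other than $Y_{i(s)}$.

Call coordinate $i$ *protected* if no step of that coordinate has both $\ell_s(\omega_N)=Y_i(\omega_N)$ and $c_s=1$.

A protected coordinate is never released. Indeed, at its first release, its current label would equal the current proposal. That label cannot be the initial label, by protection. It cannot be a previously accepted proposal, by (4) and distinctness. Protection also prevents the coordinate from accepting its initial label.

Let $Z$ be the number of protected coordinates with at least one acceptance. Each of these ends with a label that is one of its proposals and differs from its initial label. All other protected coordinates keep their initial labels.

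**Step 2: a lower bound on $\mathbb EZ$.** Fix $s$ and write $i=i(s)$. Condition on $\omega_s$ and on step $s$ being an acceptance. Let $y=Y_i(\omega_s)$, so that $y\ne\ell_s$.

By reversibility and the Markov property, we may generate $\omega_{s+1},\dots,\omega_N$ and $c_{s+1},\dots,c_N$ by applying moves $s+1,\dots,N$, in this order, starting from $\omega_s$. Call this the reversed chain. The bits $c_r$ with $r<s$ are independent fair bits. Consider two events.

*(i) The reversed chain makes an acceptance at coordinate $i$.* Each step with a proposal does so with conditional probability at most $\theta/2$. By (4), there are at most $b$ such steps on every path. So this event has probability at most $b\theta/2=1/4$.

*(ii) Some step $r$ of coordinate $i$ has proposal $y$ and $c_r=1$.* At most one step of coordinate $i$ has proposal $y$, and it is not $s$. For $r<s$, the proposal is determined by $\omega_s$. For $r>s$, it is determined by $\omega_{r-1}$, before the reversed chain draws $c_r$. So this event has probability at most $1/2$.

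Suppose neither event occurs. The first change of coordinate $i$ in the reversed chain would have to be an acceptance or a release from $y$, and both are excluded. Hence $Y_i(\omega_N)=y$, coordinate $i$ is protected, and step $s$ is its first change in the original chain.

This happens with conditional probability at least $1/4$. A coordinate has only one first change, so (3) gives
$$\mathbb EZ\ge\frac18\sum_s\mathbb E\,\psi_\theta(q_s). \tag{5}$$

**Step 3: an upper bound on $\mathbb EZ$.** Condition on $\omega_N$ and on the bits $c_s$ of those steps whose proposal equals the initial label of their coordinate. This fixes the set $I$ of protected coordinates. It also fixes the menus $M_i$, each consisting of the initial label and the proposals of coordinate $i$. We have $|M_i|\le b+1\le1/\theta$.

Let $V=(Y_i(\omega_0))_{i\in I}$. By Step 1, $V\in\prod_{i\in I}M_i$, and $V$ differs from the initial labels in exactly $Z$ places.

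Suppose a vector $v$ differs from the initial labels in $z$ places. Then $V=v$ requires $c_s=1$ and $u_s\le\theta$ at $z$ specific steps, none of which was conditioned on. Hence $\Pr(V=v)\le(\theta/2)^z$. Under the conditioning, the Shannon entropy therefore satisfies
$$H(V)\ge\mathbb E[Z]\,\log(2/\theta).$$

On the other hand, if $\Delta(\omega_0)=r$, then $V$ agrees with a member of $\mathcal H$ outside at most $r$ coordinates. These coordinates and their values can be chosen in at most $(1+k/\theta)^r$ ways. By Natarajan's lemma, the remaining values can be chosen in at most $(1+k/\theta^2)^d$ ways. Since $\Delta$ takes at most $k+1$ values,
$$H(V)\le\log(k+1)+\big(d+\mathbb E\Delta(\omega_0)\big)\log(1+k/\theta^2).$$

Now average over the conditioning and use $\omega_0\sim\pi$:
$$\mathbb EZ\le(d+1+\mathbb E\Delta)\,\frac{\log(k+1)+2\log(1/\theta)}{\log(2/\theta)}\le3\,(d+1+\mathbb E\Delta)\log(k+1).$$
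Together with (5), this proves the lemma. ∎

### A.2 Plausible Labels Are Resolved Quickly

Fix a learning process and write $\rho_t=p_t(Y\mid X)$, which is positive almost surely. Let $T_j$ be the first time $t$ with $\rho_t\ge2^{-j}$, or $\infty$ if there is none.

**Lemma 2.** *Let $j\ge1$, $\theta=2^{-j}$ and $1\le k\le n$. Then*
$$\mathbb E\left[\mathbb 1\{T_j<n\}\,\frac{\psi_\theta(\rho_{T_j+k-1})}{\rho_{T_j+k-1}}\right]\le50L^2\Big(\frac{d+1}k+\eta\Big).$$

*Proof.* For an input $x$, list the labels $y$ in the order in which $p_t(y\mid x)$ first reaches $\theta$ during the times $t<n$. Break ties by a fixed order on $\mathcal Y$. Let $y_r(x)$ be the $r$-th listed label and $\tau_r(x)$ its listing time, with $\tau_r(x)=\infty$ if there is no such label. We omit the argument when $x=X$. Each $\tau_r$ is a stopping time of the filtration $\sigma(\mathcal F_t,X)$.

**The true label is rarely far down the list.** At time $\tau_r$, the label $y_r$ has conditional probability at least $\theta$. So, given the information at that time, the probability of $Y\notin\{y_1,\dots,y_r\}$ is at most $1-\theta$ times the probability of $Y\notin\{y_1,\dots,y_{r-1}\}$. By induction,
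$$\Pr\big(\tau_r<\infty,\ Y\notin\{y_1,\dots,y_r\}\big)\le(1-\theta)^r.$$
Put $g=\lceil2\ln n\rceil\le2L$. The probability that $Y$ is listed with rank above $gb$ is at most $e^{-g/2}\le1/n$.

If $Y=y_r$, then $T_j=\tau_r$. Split according to $r$ and $\tau_r$, and condition on $(\mathcal F_{t+k-1},X)$. Since $\psi_\theta(p)/p\le1$, the expectation in the lemma is at most
$$\frac1n+\sum_{r\le gb}\ \sum_{t<n}\mathbb E\Big[\mathbb 1\{\tau_r=t\}\,\psi_\theta\big(p_{t+k-1}(y_r\mid X)\big)\Big]. \tag{6}$$

**Later examples can be replaced by test examples.** By Jensen's inequality, a term of (6) can only increase if the posterior is conditioned on less. So we discard the side information after time $t$, and condition only on $\mathcal F_t$, $X$ and the next $k-1$ examples.

Jointly with the data up to time $t$, those $k-1$ examples and $(X,Y)$ have the same law as $k$ test examples $(X_i,Y_i)_{i\le k}$. Hence, for every $i\le k$, the $(r,t)$ term of (6) is at most
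$$\mathbb E\Big[\mathbb 1\{\tau_r(X_i)=t\}\ \psi_\theta\Big(\Pr\big(Y_i=y_r(X_i)\ \big|\ \mathcal F_t,\ X_1,\dots,X_k,\ (Y_{i'})_{i'\ne i}\big)\Big)\Big]. \tag{7}$$

**Applying Lemma 1.** Divide the ranks $1,\dots,gb$ into $g$ batches of size $b$, and fix one batch. Let $\Omega$ be the support of the joint law of $D_{n-1}$, $S_0,\dots,S_{n-1}$ and the $k$ test examples. It is countable.

Take one step for each triple $(t,i,r)$ with $t<n$, $i\le k$ and $r$ in the batch, ordered by increasing $t$. This step has coordinate $i$ and $\sigma$-field $\sigma(\mathcal F_t,X_1,\dots,X_k)$. Its proposal is $y_r(X_i)$ if $\tau_r(X_i)=t$, and is absent otherwise.

The assumptions of Lemma 1 hold, and $\mathbb E\psi_\theta(q_s)$ for this step equals (7). Also $\mathbb E\Delta\le\eta k$, because $P\in\mathcal P_\eta$. Averaging over $i$, the batch contributes at most $24L\big((d+1)/k+\eta\big)$ to (6). Adding the $g\le2L$ batches and the term $1/n\le1/k$ finishes the proof. ∎

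### A.3 Proof of Theorem 1

**Proof of (1).** Suppose $t<n$ and $\rho_t\ge2^{-J}$. Let $j\in\{1,\dots,J\}$ be the smallest index with $T_j\le t$. Write $\theta=2^{-j}$ and $t=T_j+k-1$, so that $1\le k\le n$.

We have $\rho_t\le2\theta$. This is trivial for $j=1$, and it follows from $t<T_{j-1}$ for $j\ge2$. Therefore
$$\frac{\psi_\theta(\rho_t)}{\rho_t}=(1-\rho_t)\min\Big(1,\frac\theta{\rho_t}\Big)\ge\frac{1-\rho_t}2.$$
Different times $t$ give different pairs $(j,k)$. By Lemma 2 and the bound $\sum_{k\le n}1/k\le L$, the left side of (1) is at most
$$2\sum_{j=1}^J\sum_{k=1}^n50L^2\Big(\frac{d+1}k+\eta\Big)\le J\Gamma.$$

**Proof of (2).** Abbreviate $p(y)=p_t(y\mid X)$. The $t$-th term of (1) equals
$$\mathbb E\sum_{y:\ p(y)\ge2^{-J}}p(y)\big(1-p(y)\big). \tag{8}$$
So $\alpha_t$ is at most $2^{-J}$ plus (8). Taking $J=\lceil L\rceil\le2L$ gives $\sum_{t<n}\alpha_t\le1+2L\Gamma\le3L\Gamma$.

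Given $(\mathcal F_t,X)$, the labels $Y$ and $h(X)$ are independent draws from $p$. Hence
$$\nu_t=\gamma_t=\mathbb E\big[p(f_t(X))\,(1-p(f_t(X)))\big].$$
Every label $y$ other than a fixed maximizer has $p(y)\le\min(\mu_t,1-\mu_t)$. So $p(y)(1-p(y))\le\mu_t(1-\mu_t)$ for all $y$, which gives $\nu_t\le\alpha_t$.

Finally, we bound the conditional probability, given $(\mathcal F_t,X)$, of the event defining $\beta_t(\varepsilon)$.

- If $\mu_t\le1/2$, the event requires $\mu_t\ge\sum_yp(y)^2>\varepsilon$. Its probability is then at most $2\mu_t(1-\mu_t)/\varepsilon$.
- If $\mu_t>1/2$, Markov's inequality for $1-\rho_t$ bounds it by $(1-\mu_t^2)/\varepsilon\le4\mu_t(1-\mu_t)/\varepsilon$.

Taking expectations gives $\beta_t(\varepsilon)\le4\alpha_t/\varepsilon$. ∎

## B Complete Proof for Section 6

*Proof of Theorem 2.* Let $c=5\Gamma\log(K(n+1))$. Call $\sum_{t<n}\mathrm{err}_t(P,A)$ the *risk* of a detector at the pair $(P,A)$.

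**Finitely supported priors.** Fix a prior on finitely many pairs $(P,A)$, and set $S_t=f_t$. The checkpoints take countably many values and do not depend on later examples, so this is a learning process.

Consider the detector that outputs a guess $y\in f_t(X)$ with $p(y)>1/2$ if there is one, and $\perp$ otherwise. In the first case, its conditional error probability is $1-p(y)$. In the second, it is $\sum_{y\in f_t(X)}p(y)$, and each summand is at most $1/2$. In both cases it is at most
$$2\sum_{y\in f_t(X)}p(y)\big(1-p(y)\big).$$
The guesses with $p(y)<2^{-J}$ contribute at most $2K2^{-J}$. Take $J=\lceil\log(K(n+1))\rceil$. By (1) and (8), the risk averaged over the prior is at most $2+2J\Gamma\le c$.

**Removing the prior.** A detector chooses a point of a finite-dimensional simplex for each of its possible inputs. So the set of detectors is convex, and it is compact in the product topology. For fixed $(P,A)$, the risk is a uniformly convergent countable sum of affine functions of single factors. It is therefore affine and continuous.

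Fix finitely many pairs. Their attainable risk vectors form a compact convex set. If this set missed $\{z:z_i\le c\text{ for all }i\}$, a separating hyperplane would give a prior on these pairs under which every detector has average risk above $c$. We have just excluded this.

Thus the closed sets of detectors with risk at most $c$ at a given pair have the finite intersection property. By compactness, some detector lies in all of them. ∎

## C Complete Proofs for Section 7

*Proof of Theorem 3(a).* For the bounds in terms of $m$, we may assume $m\ge1$. Take the uniform distribution on $m$ N-shattered inputs, and a uniformly random target among $2^m$ hypotheses that witness the shattering. Let the learner always output one fixed hypothesis among them.

For $t\le m/2$, the test input is unseen with probability at least $1/2$. Its label is then uniform on two values, one of which is the learner's prediction. So $\alpha_t\ge1/8$, and every detector errs with probability at least $1/4$. There are at least $m/2$ such times $t<n$. Averaging over the target gives the required $P$.

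For the bound in terms of $\eta$, use a single input $x$ and a fixed $h\in\mathcal H$. Let the label be $h(x)$ with probability $1-\eta$, and one other fixed label otherwise. Then $\alpha_t=\eta(1-\eta)\ge\eta/2$. For the learner that always outputs $h$, every detector has $\mathrm{err}_t\ge\eta$. ∎

*Proof of Theorem 3(b).* We compare a learner that has the target built in with a learner that guesses, an idea used in [4].

Take a pseudo-cube on $m\ge2n$ inputs, and one hypothesis for each of its vectors. Let the inputs be uniform, and let the target $h^*$ be uniform among these hypotheses. Let $h'$ be an independent draw from the posterior given $D_t$.

For $t<n$, the test input is unseen with probability at least $1/2$. Given the labels of all other inputs, its label is uniform on at least two values. So, given $D_t$, each value has probability at most $1/2$. It follows that $\Pr(h'(X)\ne h^*(X))\ge1/4$.

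The triples $(D_t,h^*,X)$ and $(D_t,h',X)$ have the same law. So the detector outputs $\perp$ with the same probability $a_t$ on both. Its error is $a_t$ when $f_t=h^*$, and at least $1/4-a_t$ when $f_t=h'$.

One of these two experiments therefore has cumulative error at least $n/8$. Each experiment is a mixture of pairs $(P,A)$ with $P\in\mathcal P_0$ and $A$ deterministic, so some pair attains this bound. ∎

*Proof of Theorem 3(c).* As in [10], we use cosets as labels. For a group $G$ with generators indexed by a set $E$, and for $a\subseteq E$, let $G[a]$ be the subgroup generated by the generators in $a$.

A *coset cycle* of length $r$ is a cyclic sequence $(g_i,a_i)_{i\in\mathbb Z_r}$ such that, for all $i$,
$$g_{i+1}\in g_iG[a_i]\qquad\text{and}\qquad g_iG[a_{i-1}\cap a_i]\ \cap\ g_{i+1}G[a_i\cap a_{i+1}]=\emptyset.$$
Otto [17] proves that, for every finite $E$ and every $r_0$, there is a finite group generated by distinct nontrivial involutions indexed by $E$ that has no coset cycle of length $2,\dots,r_0$. We take $r_0=4$. The absence of cycles of length two means that
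$$G[a]\cap G[a']=G[a\cap a']\qquad\text{for all }a,a'\subseteq E. \tag{9}$$

**The class.** Let $\mathcal X$ have $m\ge(n_0+1)^2/\varepsilon$ points. Let $E$ be the family of its $n_0$-element subsets, and write $e_T$ for the generator indexed by $T\in E$. For $S\subseteq\mathcal X$, put $a_S=\{T\in E:S\subseteq T\}$, and write $a_x$ for $a_{\{x\}}$. Define
$$h_g(x)=gG[a_x],\qquad\mathcal H=\{h_g:g\in G\}.$$

Suppose two inputs $x,x'$ were N-shattered. Order four witnesses $g_0,\dots,g_3$ cyclically, so that consecutive ones agree alternately at $x$ and at $x'$, and differ at the other input. Consecutive witnesses then lie in different cosets of $G[a_x\cap a_{x'}]$. This is a coset cycle of length four, which is impossible. So $d\le1$. The class has more than one member, as the cases below show, so $d=1$.

**The posterior.** Let the inputs be uniform, let $g$ be uniform in $G$, and use no side information. Let $S$ be the set of training inputs. By (9), the posterior is uniform on $gG[a_S]$. The label at any input is then uniform over its possible values. Let $x\notin S$.

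- *Case $|S|<n_0$.* At least $m-n_0$ sets $T\in a_S$ omit $x$. They give distinct labels $ge_TG[a_x]$. Indeed, if $T\ne T'$ gave the same label, then $e_T$ would lie in $G[a_x\cup\{T'\}]$, and (9) would force $e_T=1$. So every label has probability at most $1/(m-n_0)\le\varepsilon$.
- *Case $|S|=n_0$.* The posterior is uniform on $\{g,ge_S\}$. By (9), $e_S\notin G[a_x]$, so the two labels at $x$ differ.
- *Case $|S|>n_0$.* Here $a_S=\emptyset$, so $g$ is determined, and with it the labels of all inputs.

Any $n_0+1$ or fewer independent inputs are distinct with probability at least $1-\varepsilon$. This gives the three statements about $p_t$.

**Detection at time $n_0$.** Let the learner output the first consistent hypothesis in a fixed order. Its checkpoints are functions of $D_{n_0}$, so they add no information. With probability at least $1-\varepsilon$, its prediction has conditional probability exactly $1/2$ of being correct. Every detector therefore errs with probability at least $(1-\varepsilon)/2$ on average over $g$, and hence for some $g$. ∎
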